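\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\tr}{\mathrm{tr}\,}
\begin{document}

\title{Communication through a random amplifier above the laser threshold:\\ A capacity plateau and its logarithmic cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what becomes of the information capacity of an amplifying disordered waveguide when it is pumped beyond the laser threshold. The question makes sense within linear optics, because a heterodyne receiver can generically prevent lasing by feedback without changing the signal-to-noise ratio. We answer it for a single-mode sender and receiver, in the isotropic random-matrix model of an $N$-mode waveguide with broken time-reversal symmetry and unsaturated gain. For large $N$, at fixed input power per mode, the capacity stays at its universal threshold value until the length $L$ reaches $l_a\ln N$, and then drops to zero. (The amplification length $l_a$ and the mean free path $l$ are assumed to satisfy $1\lesssim l_a/l\le N^{o(1)}$.) We prove both sides of this transition.
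\end{abstract}
\maketitle

An optical amplifier adds noise to the signal that it strengthens, and quantum mechanics sets a minimum to the amount \cite{Cav82}. Whether gain improves the capacity of a communication channel \cite{Cav94} is therefore a quantitative matter. Tworzyd{\l}o and Beenakker \cite{Two02} studied it for a waveguide that both amplifies and scatters. They found that the capacity for heterodyne detection grows with the gain, and that at the laser threshold it attains a value $C_\infty$ that does not depend on the mean free path.

Their curve ends at the threshold, although the capacity is finite there. Does more gain give more capacity? One cannot find out by continuing their formula, since its signal-to-noise ratio passes through a pole and turns negative. The large-$N$ expansions on which such results rest \cite{Bro98,Pat99} diverge at threshold. Recent work on random multimode Gaussian channels \cite{Pop26} does not address an unstable medium either.

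Stationary solutions of the wave equation above threshold have been studied for other reasons. The distribution of the reflectance of an infinitely long waveguide is known \cite{Bee96}. So is the rate at which the transmittance decays when the length $L\to\infty$ at a fixed number $N$ of modes, which by a duality is the same for gain as for loss \cite{Zha95,Paa96,Mis97}. These solutions are unstable, and their physical significance has been questioned \cite{Jia99}. Moreover, the capacity depends on the ratio of transmittance and reflectance at finite $L$ and large $N$, which to our knowledge has not been determined above threshold.

Here we show how the receiver can make use of the unstable solution, and then analyze this ratio in the random-matrix model of Refs.\ \cite{Bee96,Mis97} with broken time-reversal symmetry. The value $C_\infty$ turns out to be the height of a plateau. It extends from the laser threshold to a second threshold, at which $L$ equals $\ln N$ amplification lengths.

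We use the communication channel of Ref.\ \cite{Two02}. The sender, at the left end, puts narrow-band coherent states of power $P$ into mode $\alpha$. The receiver, at the right end, knows the medium and performs heterodyne detection of mode $\beta$. The population inversion is complete and saturation of the gain is neglected. Below threshold the capacity is
\begin{equation}
C=\langle\log_2(1+{\cal R})\rangle,\qquad
{\cal R}=\frac{P}{P_0}\,\frac{|S_{\beta\alpha}|^2}{\sum_{n=1}^{2N}|S_{\beta n}|^2},
\label{cap}
\end{equation}
where $S$ is the scattering matrix, $P_0$ is the power of one photon per use of the channel, and $\langle\cdots\rangle$ is the disorder average.

To extend Eq.\ (\ref{cap}) beyond threshold, describe the dynamics by a finite vector $c$ of internal modes,
\begin{equation}
\dot c=-\Lambda c+Ka^{\rm in}+K_ab^\dagger,\qquad a^{\rm out}=S_0(a^{\rm in}-K^\dagger c),\qquad
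\Lambda+\Lambda^\dagger=KK^\dagger-K_aK_a^\dagger .
\end{equation}
Here $S_0$ is unitary and $b^\dagger$ represents spontaneous emission. The matrix $S(\omega)=S_0[1-K^\dagger(\Lambda-i\omega)^{-1}K]$ is defined whether or not all modes decay. Let the receiver pass the heterodyne signal $\nu=a^{\rm out}_\beta+a^\dagger_{\rm image}$ through a causal filter $\chi(\omega)$ and inject the result into mode $\beta$ as a coherent displacement. We make the generic assumption that every non-decaying eigenmode can be excited through mode $\beta$ and is visible in it. The system is then stabilizable and detectable, so there is a filter that makes the closed loop exponentially stable \cite{Kai80,Wis10}. In the stationary state
\begin{equation}
(1-\chi S_{\beta\beta})\,\nu=\sum_nS_{\beta n}a_n^{\rm in}+(\mbox{terms linear in }b^\dagger\mbox{ and }a^\dagger_{\rm image}).
\label{loop}
\end{equation}
Since $\nu$ commutes with $\nu^\dagger$, the noise can be computed from the vacuum expectation value of $\nu\nu^\dagger$. Only the first sum contributes to it. The factor $1-\chi S_{\beta\beta}$ is common to signal and noise, so their ratio is again ${\cal R}$, for every stabilizing filter. We may therefore use Eq.\ (\ref{cap}) at any gain. (Stabilizing many modes through one port may require a very large dynamic range. We impose no limit on it.)

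For the statistics of $S$ at the carrier frequency we measure the position $x$ in units of $4l/3$, so that the waveguide is the interval $0<x<s=3L/4l$. The amplitudes $u,v\in\mathbb C^N$ of the right-moving and left-moving waves satisfy the It\^o equations
\begin{equation}
du=(\tfrac12+\gamma)u\,dx+dB\,v,\qquad dv=(\tfrac12-\gamma)v\,dx+dB^\dagger u .
\label{sde}
\end{equation}
The elements of the $N\times N$ matrix $B$ are independent complex Brownian motions, with $|dB_{nm}|^2=dx/N$. The terms $\frac12$ are absent in the Stratonovich form. Mode mixing by forward scattering is included by taking $\alpha$ and $\beta$ to be uniformly distributed unit vectors, independent of each other and of $B$. We assume $0<\gamma\le1$ throughout. (The parameter $\gamma$ of Refs.\ \cite{Bee96,Mis97} is twice ours.) The amplification length $l_a$ and the laser threshold $s_c$ \cite{Bee96} are given by
\begin{equation}
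L/l_a=\kappa s,\qquad \kappa=2\sqrt{\gamma(1+\gamma)},\qquad
s_c=\int_0^\infty\frac{d\rho}{(\rho-1)^2+4\gamma\rho}.
\end{equation}
In the diffusive regime $\gamma\ll1$ the threshold is at $L/l_a=\pi$.

Let $\eta$ be the fraction of the sum $\sum_n|S_{\beta n}|^2$ that comes from the $N$ modes at the sender's end. Then
\begin{equation}
{\cal R}=(P/NP_0)\,\eta\,\tau,
\label{Reta}
\end{equation}
where $\tau/N$ is the squared modulus of one component of a random unit vector. The factor $\tau$ is independent of $\eta$, has unit mean, and is exponentially distributed for $N\to\infty$. We will prove the following two statements about $\eta$.

(I) {\em For all $N\ge2$ and $s\ge s_c$ one has, with probability at least $1-5/N$,}
\begin{equation}
|\eta-\tfrac12|\lesssim\delta,\qquad \delta^2=\frac{s+\ln N}{\kappa^3}\,\frac{e^{\kappa s}}{N}.
\label{plateau}
\end{equation}

(II) {\em If $N\to\infty$ with $|\ln\kappa|=o(\ln N)$ and $\kappa s\ge\ln N$, then for each $\varepsilon>0$ one has, with probability tending to one,}
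\begin{equation}
\eta\le Ne^{-(1-\varepsilon)\kappa s}.
\label{collapse}
\end{equation}
The constants implied by $\lesssim$, $\gtrsim$, and $O(\cdot)$ are absolute. We write ${\rm tr}=N^{-1}{\rm Tr}$ for the normalized trace and $\|\cdot\|$ for the operator norm.

Both proofs start from a few properties of Eq.\ (\ref{sde}). If $(u',v')$ solves it with $B^{\rm T}$ in place of $B$, then $u^{\rm T}v'-v^{\rm T}u'$ is independent of $x$. Hence $S^{\rm T}$ has the same distribution as $S$, and we may take
\begin{equation}
\eta=\frac{|v(0)|^2}{|v(0)|^2+|u(s)|^2},\qquad u(0)=0,\quad v(s)\propto e,
\label{eta}
\end{equation}
with $e$ a uniformly distributed unit vector. Thus $\eta$ is the fraction of the total output that emerges at the far end when the medium is illuminated from the receiver's end.

The transfer matrix $M$, with $N\times N$ blocks $M_{ij}$, maps $(u,v)$ at $0$ to $(u,v)$ at $x$. The process $e^{N(\gamma-1/2)x}\det M_{22}$ is a conformal local martingale starting at 1, so almost surely it never vanishes. Eq.\ (\ref{eta}) is therefore well defined. For any vector or matrix solution, $X=v^\dagger v$ and $Y=u^\dagger u$ evolve as
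\begin{equation}
dX=dm+(X+Y-2\gamma X)dx,\qquad dY=dm+(X+Y+2\gamma Y)dx,
\label{XY}
\end{equation}
with $dm=u^\dagger dB\,v+v^\dagger dB^\dagger u$. We write $\hat X,\hat Y$ when $u,v$ are $N\times N$ matrices. For $W=a\hat X+b\hat Y$ the martingale part of $dW$ is $(a+b)dm$, and
\begin{equation}
(\Tr W^{-1}dm)^2=2\,\tr(W^{-1}\hat XW^{-1}\hat Y)\,dx,\qquad
\Tr(W^{-1}dm)^2=2N\,\tr(W^{-1}\hat X)\,\tr(W^{-1}\hat Y)\,dx .
\label{ito}
\end{equation}

We begin with statement (I). Put $\epsilon_N=(s+\ln N)/N$. We may assume that $\delta$ is below a small absolute constant, since otherwise there is nothing to prove.

The first step turns the boundary value problem (\ref{eta}) into an initial value problem. Normalize the solution so that $\xi=v(0)$ is a unit vector. Then $\eta=1/(1+Y)$, with $Y$ evaluated at $x=s$. Since $\xi$ is the direction of $M_{22}^{-1}$ applied to a Gaussian vector, a radial integration shows that for given $B$ it has the density
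\begin{equation}
\Omega=\det(M_{22}^\dagger M_{22})\,X^{-N},\qquad X=|M_{22}\xi|^2,
\end{equation}
relative to the uniform distribution. Hence $\langle\cdots\rangle=\langle\Omega\cdots\rangle_0$, where in $\langle\cdots\rangle_0$ the vector $\xi$ is uniform and independent of $B$. In that ensemble the scalars $X,Y$ obey Eq.\ (\ref{XY}), starting from $X=1$, $Y=0$.

Expand
\begin{equation}
D(a,b)=\det(aM_{22}^\dagger M_{22}+bM_{12}^\dagger M_{12})=\sum_{n=0}^ND_na^{N-n}b^n .
\end{equation}
One has $D_1=D_0\Tr[(M_{22}^\dagger M_{22})^{-1}M_{12}^\dagger M_{12}]\ge D_0Y/X$ and $X+Y\ge\|M^{-1}\|^{-2}$, so that
\begin{equation}
\Omega\le(D_0+D_1)\,\|M^{-1}\|^2\,X^{-(N-1)}.
\label{weight}
\end{equation}
The middle factor is harmless. By duality \cite{Paa96}, $M^{-1}=\Sigma M(-\gamma)^\dagger\Sigma$ with $\Sigma={\rm diag}(1,-1)$, and Eq.\ (\ref{XY}) then gives $\langle\|M^{-1}\|^2\rangle\le2Ne^{4s}$. We will estimate the other two factors separately. Their exponential dependences on $N$ cancel if $X\approx0$ and $Y\approx1$, and leave a small probability otherwise.

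Both estimates involve the same auxiliary function. For $0\le k<1$, $|\theta|\le\frac13\sqrt\gamma(1-k)$, and real $\lambda$, put
\begin{equation}
w=\sinh^2\frac\lambda2,\qquad
\Delta_\theta=\sqrt{(w+\gamma)^2-4\gamma kw+\gamma\theta\sinh\lambda},\qquad
y_\theta(\lambda)=\frac{w+\gamma-\Delta_\theta}{2w}.
\end{equation}
Note that $\Delta_0^2=(1-k)(w+\gamma)^2+k(w-\gamma)^2$, while $\gamma|\sinh\lambda|\le2\gamma(\sqrt w+w)\le\frac32(w+\gamma)^2/\sqrt\gamma$. Therefore $|\Delta_\theta^2-\Delta_0^2|\le\frac12\Delta_0^2$. The function $y=y_\theta$ solves
\begin{equation}
wy(1-y)+\gamma y=\gamma k-\tfrac12\gamma\theta\coth(\lambda/2).
\label{quad}
\end{equation}
It decays exponentially for $|\lambda|\to\infty$ and is analytic apart from a pole $-\theta/\lambda$ at the origin. Integrals across the pole are principal values. Define
\begin{equation}
A(k,\theta)=\int_{-\infty}^\infty y_\theta\,d\lambda,\qquad G(k)=4\gamma ks-A(k,0).
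\end{equation}
From $\partial_ky_0=\gamma/\Delta_0$ and the substitution $w=\gamma e^{2t}$ we obtain
\begin{equation}
G'(k)=4\gamma[s-s(k)],\qquad
s(k)=\int_{-\infty}^\infty\frac{d\lambda}{4\Delta_0}
=\frac1\kappa\int_{-\infty}^\infty\sqrt{\frac{1+\gamma}{1+\gamma e^{2t}}}\,\frac{dt}{\sqrt{\cosh^2t-k}}.
\label{sk}
\end{equation}
The function $s(k)$ increases from $s(0)=s_c$ to $\infty$. For $s\ge s_c$ the concave function $G$ thus has a stationary point $k_*\in[0,1)$, where it takes its maximum $G_*\in[0,4s]$. This is the only place where the laser threshold enters.

We need three bounds:
\begin{equation}
1-k_*\gtrsim e^{-\kappa s},\qquad
|G''(k)|\lesssim\sqrt\gamma\ \ \mbox{for }k\le\tfrac12,\qquad
|A(k,\theta)-A(k,0)|\lesssim\frac{\theta^2}{\sqrt\gamma\,(1-k)}.
\label{three}
\end{equation}
For the first, restrict the integral (\ref{sk}) to $|t|<1$, where the first square root is at least $1-|t|$. This gives $\kappa s(k)\ge-\ln(1-k)-O(1)$. The second follows by differentiating Eq.\ (\ref{sk}). For the third, expand $\Delta_\theta$ in $\theta$. The linear term is odd in $\lambda$ and drops out. Up to a constant factor, the remainder is at most
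\[
\gamma^2\theta^2\int\frac{1+w}{\Delta_0^3}\,d\lambda
\lesssim\frac{\theta^2}{\sqrt\gamma}\int\frac{e^{-2t}\sqrt{1+e^{2t}}}{(\cosh^2t-k)^{3/2}}\,dt
\lesssim\frac{\theta^2}{\sqrt\gamma\,(1-k)} .
\]

The second step is the estimate of the determinants,
\begin{equation}
\langle D_0+D_1\rangle\le\exp\{N[(1-2\gamma)s+G_*+O(\epsilon_N)]\}.
\label{fermi}
\end{equation}
Eqs.\ (\ref{XY}) and (\ref{ito}) give a closed equation,
\[
\partial_s\langle D\rangle=\left[(a+b)(\partial_a+\partial_b)-N^{-1}(a+b)^2\partial_a\partial_b+2\gamma(b\partial_b-a\partial_a)\right]\langle D\rangle ,
\]
with $D=a^N$ at $s=0$. Comparing coefficients we find $\langle D_n\rangle=\binom Nn e^{[N(1-2\gamma)+1]s}(e^{sH})_{n0}$, where $H$ is the symmetric tridiagonal matrix
\[
(H\phi)_n=h_{n+1}(\phi_{n+1}-\phi_n)+h_n(\phi_{n-1}-\phi_n)+4\gamma n\phi_n,\qquad h_n=n(N+1-n)/N .
\]
Let $\phi$ be a real normalized eigenvector. Its eigenvalue $E$ is at most $4\gamma N$, so we can write $E=4\gamma Nk+1$ with $k<1$. If $k\le0$ it contributes at most $e^s$ to $(e^{sH})_{n0}$.

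If $k>0$, let $\lambda(y)\ge0$ be the inverse function of $y_0(\lambda)$ on $0<y\le k$. By Eq.\ (\ref{quad}) it is decreasing and $e^{\lambda(y)}\le6/y$. Its integral is $\frac12A(k,0)$. For $1\le n\le Nk$ the number $\rho_n=e^{\lambda(n/N)}$ satisfies
\[
h_n(\rho_n+\rho_n^{-1}-2)=4\gamma(Nk-n)\frac{N+1-n}{N-n}\le4\gamma(Nk-n+1).
\]
It follows by induction that $\phi_n/\phi_{n-1}\ge\rho_n$ in this range. Indeed, using $h_0=0$, $h_n-h_{n-1}\le1$, and $\rho_{n-1}\ge\rho_n\ge1$, the eigenvalue equation gives
\begin{align*}
h_n(\phi_n/\phi_{n-1}-1)&=h_{n-1}(1-\phi_{n-2}/\phi_{n-1})+E-4\gamma(n-1)\\
&\ge h_n(1-\rho_n^{-1})+4\gamma(Nk-n+1)\ \ge\ h_n(\rho_n-1).
\end{align*}
Since all $|\phi_n|\le1$, both $|\phi_0|$ and $|\phi_1|$ are at most
\[
\exp\Big[-\sum_{2\le n\le Nk}\lambda(n/N)\Big]\le\exp[-\tfrac12NA(k,0)+O(\ln N)].
\]
This eigenvector therefore contributes at most $\exp[NG(k)+s+O(\ln N)]$ to $(e^{sH})_{n0}$ for $n=0,1$. Summation over the $N+1$ eigenvectors proves Eq.\ (\ref{fermi}).

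The third step deals with the factor $X^{-(N-1)}$. In the ensemble $\langle\cdots\rangle_0$ the pair $X,Y$ is a diffusion with generator
\[
{\cal L}=N^{-1}XY\partial^2+(X+Y)\partial+2\gamma(Y\partial_Y-X\partial_X),\qquad\partial=\partial_X+\partial_Y .
\]
From now on $\lambda=\ln(Y/X)$. Consider
\begin{equation}
\Psi=\ln X+\Phi,\qquad\Phi=\theta\ln|Y-X|+\int_{-\infty}^\lambda y_\theta(\lambda')\,d\lambda' .
\end{equation}
The two logarithmic singularities at $X=Y$ cancel, so $\Psi$ is smooth for $X>0$, $Y\ge0$. It vanishes at the starting point. Abbreviating $y=y_\theta(\lambda)$, we have $\partial\Psi=(1-y)/X+y/Y$ and
\begin{align*}
(X+Y)\partial\Psi-XY(\partial\Psi)^2&=1+4wy(1-y),\\
(Y\partial_Y-X\partial_X)\Psi&=2y-1+\theta\coth(\lambda/2),\\
XY[(\partial\Psi)^2+\partial^2\Psi]&=4w[y'-y(1-y)]\equiv\Xi .
\end{align*}
Together with Eq.\ (\ref{quad}) these identities yield
\begin{equation}
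{\cal L}\,e^{-(N-1)\Psi}=-(N-1)\left[1-2\gamma+4\gamma k+\Xi/N\right]e^{-(N-1)\Psi}.
\label{gen}
\end{equation}

The correction $\Xi$ is $O(1)$. To see this, put $z=wy$, so that $\Xi/4=z'-z\coth(\lambda/2)-z+z^2/w$. From $2z=(4\gamma kw-\gamma\theta\sinh\lambda)/(w+\gamma+\Delta_\theta)$ and $\gamma(1+w)\le w+\gamma$ we get $|z\coth(\lambda/2)|\le3$. This bounds all terms except $z'$. Multiplying Eq.\ (\ref{quad}) by $w$ and differentiating gives
\[
\Delta_\theta z'=\tfrac12(\gamma k-z)\sinh\lambda-\tfrac14\gamma\theta\cosh\lambda .
\]
The last term is $O(\Delta_\theta)$, because $\Delta_\theta\gtrsim\sqrt{1-k}\,(w+\gamma)$. For $w\ge2$ the first term is $O(\Delta_\theta)$, because $\Delta_\theta\gtrsim w$. For $w\le2$ it is $O(\Delta_\theta)$ as well, because $2(\gamma k-z)=\Delta_\theta-(w+\gamma-2\gamma k)$ and $(w+\gamma-2\gamma k)^2\le\Delta_0^2$.

Eq.\ (\ref{gen}) thus provides a positive supermartingale, and at $x=s$
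\begin{equation}
\left\langle X^{-(N-1)}e^{-(N-1)\Phi}\right\rangle_0\le\exp[-(N-1)(1-2\gamma+4\gamma k)s+O(s)].
\label{bose}
\end{equation}

We can now combine the estimates. Let ${\cal G}$ be the event that neither $D_0+D_1$ nor $\|M^{-1}\|^2$ exceeds $N$ times its mean. It has probability at least $1-2/N$. Eqs.\ (\ref{weight}), (\ref{fermi}), and (\ref{bose}) give
\[
\langle1_{\cal G}\,e^{-(N-1)\Phi}\rangle\le\exp\{(N-1)[G_*-4\gamma ks+O(\epsilon_N)]\}.
\]
By Markov's inequality, $\Phi\ge4\gamma ks-G_*-O(\epsilon_N)$ on ${\cal G}$, apart from an event of probability at most $1/N$. With Eq.\ (\ref{three}) this becomes
\begin{equation}
\int_\lambda^\infty y_\theta\,d\lambda'-\theta\ln|Y-X|\le G_*-G(k)+O\!\left(\epsilon_N+\frac{\theta^2}{\sqrt\gamma\,(1-k)}\right).
\label{master}
\end{equation}
We use this inequality for three choices of $(k,\theta)$, so the total probability of failure is at most $5/N$.

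First take $\theta=0$ and $k=\max(k_*,k_0)$, with $k_0^2=\epsilon_N/\sqrt\gamma\lesssim\delta^2$. The right-hand side is $O(\epsilon_N)$, by $G'(k_*)=0$ and the bound on $G''$. Since $y_0\ge\gamma k/(w+\gamma)\ge\gamma k_0/\cosh^2(\lambda/2)$, the left-hand side is at least $4\gamma k_0X/(X+Y)$. Therefore
\begin{equation}
e^{-\lambda}=X/Y\lesssim\epsilon_N^{1/2}\gamma^{-3/4}\lesssim\delta .
\label{small}
\end{equation}

Next take $k=k_*$ and $\theta=\pm\theta_0$, with $\theta_0^2=\epsilon_N\sqrt\gamma(1-k_*)$. These values are allowed, because $\epsilon_N/[\sqrt\gamma(1-k_*)]\lesssim\delta^2$ by Eq.\ (\ref{three}). The right-hand side of Eq.\ (\ref{master}) is again $O(\epsilon_N)$. For $\lambda>0$ one has $y_\theta\ge-\gamma\theta_0\coth(\lambda/2)/(w+\gamma)$, so by Eq.\ (\ref{small}) the integral is at least $-O(\theta_0\delta)$. The two signs of $\theta$ together give
\[
|\ln(Y-X)|\lesssim\epsilon_N/\theta_0+\delta\lesssim\delta .
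\]
In view of Eq.\ (\ref{small}), $Y=1+O(\delta)$. Since $\eta=1/(1+Y)$, statement (I) is proved.

We now turn to statement (II). We may assume $N\le e^{(1-\varepsilon)\kappa s}$, since $\eta\le1$. Write $Z\prec Z'$ if for each $\varepsilon'>0$ the probability of $Z>e^{\varepsilon'\kappa s}Z'$ tends to zero. The assumptions imply $s\prec1$ and $1/\kappa\prec1$. It suffices to show that $\eta\prec Ne^{-\kappa s}$. The plan is to cut the waveguide near the middle and to show that multiple reflections between the two halves have little effect.

For a segment $(0,\ell)$ we express the incoming waves in terms of the outgoing ones,
\begin{equation}
u(0)=\tilde r'v(0)+\tilde t\,u(\ell),\qquad v(\ell)=\tilde t'v(0)+\tilde r\,u(\ell).
\label{inverse}
\end{equation}
The four matrices are the blocks of $S^{-1}$. They are contractions, because $|u|^2-|v|^2$ increases with $x$. Primed and unprimed blocks have the same distribution, by the mirror symmetry of the ensemble. For $\tilde t=M_{11}^{-1}$ and $\tilde r=M_{21}M_{11}^{-1}$, Eq.\ (\ref{sde}) gives
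\begin{equation}
d\tilde t=-\tilde t\,[(\tfrac12+\gamma)dx+dB\,\tilde r],\qquad
d\tilde r=dB^\dagger-\tilde r\,dB\,\tilde r-(1+2\gamma)\tilde r\,dx .
\end{equation}
We need three estimates on these matrices. The first two are rigorous bounds corresponding to large-$N$ results for absorbing waveguides \cite{Bee96,Bro98}.

The first concerns $R=\tr\tilde r^\dagger\tilde r\le1$. Its drift is $(R-R_\infty)(R-1/R_\infty)$, with $R_\infty^{\pm1}=1+2\gamma\mp\kappa$. This is at most $-\kappa(R-R_\infty)$ when $R>R_\infty$. Its quadratic variation is at most $2dx/N^2$. Hence, at every length,
\begin{equation}
\langle(R-R_\infty)_+^2\rangle\le\frac1{\kappa N^2},\qquad R_\infty\le1-\frac\kappa6 .
\label{refl}
\end{equation}

The second is
\begin{equation}
\|\tilde t\|^2\prec e^{-\kappa\ell}\qquad(\ell\le s).
\label{trans}
\end{equation}
To prove it, let $m_j=\tr(\tilde t\tilde t^\dagger)^j\exp[-j\int_0^x(R-1-2\gamma)dx']$. By It\^o's formula and $\|\tilde r\|\le1$, the drift of $m_j$ is at most $j\sum_{i=1}^{j-1}m_im_{j-i}$. If we stop when the integral of this bound reaches a level $Z$, then the stopped process $m_j\ge0$ exceeds $Z'$ with probability at most $(1+Z)/Z'$. Induction on $j$ gives $\sup_{x\le s}m_j\prec1$. By Eq.\ (\ref{refl}), $\int_0^\ell(R-1-2\gamma)dx\le-\kappa\ell+o(\kappa s)$ in probability. Thus $\|\tilde t\|^2\prec N^{1/j}e^{-\kappa\ell}$ for every fixed $j$, and Eq.\ (\ref{trans}) follows because $N\le e^{\kappa s}$.

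The third says that for some $\ell\in I=[\frac{s-1}2,\frac{s+1}2]$, segments of length $\ell$ and of length $s-\ell$ both satisfy
\begin{equation}
\tr(\tilde r^\dagger\tilde r)^{-1}\prec N .
\label{wegner}
\end{equation}
Apply Eqs.\ (\ref{XY}) and (\ref{ito}) to $(u,v)=(M_{11},M_{21})$. With $p=\tr W^{-1}\hat X$ and $q=\tr W^{-1}\hat Y$, so that $ap+bq=1$, the drift of $\tr\ln W$ is $1+ab(p-q)^2+2\gamma(bq-ap)$. Subtracting the case $(a,b)=(0,1)$ from the case $(1,\zeta)$ shows that $\tr\ln(\tilde r^\dagger\tilde r+\zeta)$ has drift
\[
\zeta(q-p)^2-4\gamma p,\qquad q=\tr(\tilde r^\dagger\tilde r+\zeta)^{-1},\quad0\le p\le1 .
\]
For $\zeta\le1$ this process stays between $\ln\zeta$ and $\ln2$. Hence $\int_I\zeta\langle q^2\rangle d\ell\lesssim\ln(2/\zeta)$. With $\zeta=(N\kappa s)^{-2}$ we get $\int_I\langle(N\zeta q)^2\rangle d\ell\lesssim1/(\kappa s)\to0$. We can thus choose $\ell$ such that $N\zeta q<\frac12$ at both lengths, with probability tending to one. In that event all eigenvalues of $\tilde r^\dagger\tilde r$ exceed $\zeta$, and $\tr(\tilde r^\dagger\tilde r)^{-1}\le2q\le N(\kappa s)^2$. This proves Eq.\ (\ref{wegner}).

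Cut the waveguide at this $\ell$ and label the left and right parts by 1 and 2. In part 2 we change to the variables $U^\dagger u$ and $Vv$, with $U,V$ independent and uniformly distributed unitary matrices. The distributions of $B$ and $e$ are invariant, so the blocks of both parts and the rotated vector $e$ are independent of $U,V$. Define
\[
F_1=-(\tilde r_1')^{-1}\tilde t_1,\quad F_2=-\tilde r_2^{-1}\tilde t_2',\quad
Q_1=\tilde r_1+\tilde t_1'F_1,\quad Q_2=\tilde r_2'+\tilde t_2F_2,\quad g=\tilde r_2^{-1}e .
\]
Eq.\ (\ref{inverse}) for the two parts, with $u(0)=0$ and $v(s)=e$, becomes
\begin{equation}
v(0)=F_1u(\ell),\qquad u(s)=g+F_2VQ_1u(\ell),\qquad u(\ell)=(1-UQ)^{-1}Uf,
\label{glue}
\end{equation}
where $Q=Q_2VQ_1$ and $f=\tilde t_2g$. The three estimates give
\begin{equation}
\tr F_i^\dagger F_i\prec Ne^{-\kappa s/2},\qquad|f|^2\prec e^{-\kappa s/2}|g|^2,\qquad
\bar q\equiv\tr Q^\dagger Q\le1-\kappa/7,
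\label{inputs}
\end{equation}
the last with probability tending to one. To check it, let $J_i$ be the second term of $Q_i$. In the norm $\|J\|_2=(\tr J^\dagger J)^{1/2}$ we have
\[
\|Q\|_2\le\|\tilde r_1\|_2+\|J_1\|_2+\|J_2\|_2+\|J_2VJ_1\|_2 .
\]
Here $\|J_i\|_2^2\prec Ne^{-\kappa s}\le e^{-\varepsilon\kappa s}$, and the average of $\|J_2VJ_1\|_2^2$ over $V$ is $\|J_1\|_2^2\|J_2\|_2^2$. The last three terms are therefore $o(\kappa)$ in probability, while Eq.\ (\ref{refl}) controls the first.

It remains to average over $U$. As in Ref.\ \cite{Fyo07} we use the orthogonality of representations of the unitary group. Expand ${\cal D}=\det(1-UQ)=\sum_j(-1)^j\Tr(\wedge^jU\wedge^jQ)$ in exterior powers. These are inequivalent irreducible representations of dimension $\binom Nj$. Maclaurin's inequality gives $\Tr\wedge^j(Q^\dagger Q)\le\binom Nj\bar q^{\,j}$, and hence $\langle|{\cal D}|^2\rangle_U\le1/(1-\bar q)$. Averaging over the overall phase of $U$ shows that $\langle\ln|{\cal D}|^2\rangle_U\ge0$. The negative part of $\ln|{\cal D}|^2$ therefore has mean at most $\ln(1+7/\kappa)=o(\kappa s)$, so that $|{\cal D}|^{-2}\prec1$.

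For any vector $a$, the product ${\cal D}\,a^\dagger u(\ell)$ is minus the derivative of ${\cal D}$ with respect to $Q$ in the direction $fa^\dagger$. The corresponding derivative of $\wedge^jQ$ is $(f\wedge)(\wedge^{j-1}Q)(a\wedge)^\dagger$, and the operators $f\wedge$ and $a\wedge$ have norms at most $|f|$ and $|a|$. We apply orthogonality again, use $\binom N{j-1}/\binom Nj\le j^2/N$, and sum over the rows $a^\dagger$ of a matrix $F$ that is independent of $U$. The result is
\[
\langle|{\cal D}|^2|Fu(\ell)|^2\rangle_U\le|f|^2\,\tr F^\dagger F\sum_{j\ge1}j^2\bar q^{\,j-1}\le\frac{2|f|^2\,\tr F^\dagger F}{(1-\bar q)^3}.
\]
Consequently $|Fu(\ell)|^2\prec|f|^2\,\tr F^\dagger F$. We take $F=F_1$ and $F=F_2VQ_1$. In the second case the average of $\tr F^\dagger F$ over $V$ is $\|F_2\|_2^2\|Q_1\|_2^2$. Eqs.\ (\ref{glue}) and (\ref{inputs}) then give
\[
|v(0)|^2\prec Ne^{-\kappa s}|g|^2,\qquad|u(s)-g|^2\prec Ne^{-\kappa s}|g|^2 .
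\]
The second bound implies $|u(s)|\ge|g|/2$ with probability tending to one. Hence $\eta\le|v(0)|^2/|u(s)|^2\prec Ne^{-\kappa s}$, which proves statement (II).

The capacity now follows from Eqs.\ (\ref{cap}) and (\ref{Reta}). Let $N\to\infty$ at fixed $P/NP_0$, with $\gamma\le1$ and $\ln(l_a/l)=o(\ln N)$. Since $0\le\eta\le1$ and $\langle\tau\rangle=1$, convergence of $\eta$ in probability implies convergence of $C$. For any fixed $\varepsilon>0$ we obtain
\begin{equation}
C\to\begin{cases}
C_\infty=e^{2NP_0/P}\,\Gamma(0;2NP_0/P)/\ln2, & \kappa s_c\le L/l_a\le(1-\varepsilon)\ln N,\\[2pt]
0, & L/l_a\ge(1+\varepsilon)\ln N,
\end{cases}
\label{final}
\end{equation}
with $\Gamma(0;x)$ the incomplete gamma function. The upper line is the value found in Ref.\ \cite{Two02} at the threshold. Eq.\ (\ref{final}) applies to an increase of the length at fixed gain. It also applies to an increase of the gain at fixed length, and covers both regimes if $\ln N\le L/l\le N^{o(1)}$.

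The two proofs are independent, yet they meet at the same point, $Ne^{-L/l_a}\approx1$. We interpret this number as the coupling between the two ends of the waveguide. When it is large, the amplified response to a probe is shared equally by the ends, regardless of where the probe entered. When it is small, the response stays at the illuminated end, and what the receiver detects is dominated by noise amplified on its own side. The plateau is thus not a consequence of mirror symmetry alone, which holds on both sides of the transition.

In conclusion, we have followed the heterodyne capacity of a feedback-stabilized random amplifier beyond the laser threshold. Within the linear isotropic model, and for large $N$, further gain neither raises nor lowers the capacity until $L/l_a$ reaches $\ln N$, where the capacity is lost. We have not determined the shape of the crossover. Our proofs are for broken time-reversal symmetry. We expect Eq.\ (\ref{final}) to hold for a reciprocal medium as well, but there the equations for $X$ and $Y$ do not close, and that case remains open.

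\begin{thebibliography}{99}
\bibitem{Cav82} C. M. Caves, Phys. Rev. D {\bf 26}, 1817 (1982).
\bibitem{Cav94} C. M. Caves and P. D. Drummond, Rev. Mod. Phys. {\bf 66}, 481 (1994).
\bibitem{Two02} J. Tworzyd{\l}o and C. W. J. Beenakker, Phys. Rev. Lett. {\bf 89}, 043902 (2002).
\bibitem{Bro98} P. W. Brouwer, Phys. Rev. B {\bf 57}, 10526 (1998).
\bibitem{Pat99} M. Patra and C. W. J. Beenakker, Phys. Rev. A {\bf 60}, 4059 (1999).
\bibitem{Pop26} M. Pop{\l}awska and M. Jarzyna, arXiv:2605.19749.
\bibitem{Bee96} C. W. J. Beenakker, J. C. J. Paasschens, and P. W. Brouwer, Phys. Rev. Lett. {\bf 76}, 1368 (1996).
\bibitem{Zha95} Z. Q. Zhang, Phys. Rev. B {\bf 52}, 7960 (1995).
\bibitem{Paa96} J. C. J. Paasschens, T. Sh. Misirpashaev, and C. W. J. Beenakker, Phys. Rev. B {\bf 54}, 11887 (1996).
\bibitem{Mis97} T. Sh. Misirpashaev, J. C. J. Paasschens, and C. W. J. Beenakker, Physica A {\bf 236}, 189 (1997).
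\bibitem{Jia99} X. Jiang, Q. Li, and C. M. Soukoulis, Phys. Rev. B {\bf 59}, R9007 (1999).
\bibitem{Kai80} T. Kailath, {\em Linear Systems} (Prentice-Hall, Englewood Cliffs, 1980).
\bibitem{Wis10} H. M. Wiseman and G. J. Milburn, {\em Quantum Measurement and Control} (Cambridge University Press, Cambridge, 2010).
\bibitem{Fyo07} Y. V. Fyodorov and B. A. Khoruzhenko, Commun. Math. Phys. {\bf 273}, 561 (2007).
\end{thebibliography}

\end{document}
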